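# Polylogarithmic Hardness of Unsplittable Capacitated Facility Location with Vanishing Capacity Violation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Unsplittable Capacitated Facility Location Problem (UCFLP) with uniform hard capacities in general metrics. An $(\alpha,\beta)$-approximation pays at most $\alpha$ times the optimum and exceeds capacities by a factor of at most $\beta$. The method of Bateni and Hajiaghayi gives an $(O(\log n),1+\epsilon)$-approximation in time $n^{\mathrm{poly}(1/\epsilon)}$. Behsaz, Salavatipour and Svitkina removed the dependence of the ratio on $n$ for $\beta=4/3$. We show that it cannot be removed when $\beta$ tends to 1 at an inverse polylogarithmic rate. Unless NP has randomized quasi-polynomial time algorithms, there is no quasi-polynomial time $(\log^{1/3-\eta}n,\,1+\log^{-1/3}n)$-approximation for any constant $\eta>0$. For smaller violations we obtain a tight bound. Under the Exponential Time Hypothesis, for every constant $0<\eta<1/3$, the best ratio attainable with violation $1+n^{-\eta}$ in time $2^{n^{1-\eta}}$ is $\Theta(\log n)$. Both lower bounds hold with zero opening costs and all demands arbitrarily close to $1/3$.

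**Keywords** Hardness of approximation · Capacitated facility location · Unsplittable demands · 2-to-1 games

## 1 Introduction

An instance of the UCFLP consists of clients and facilities, $n$ in total, placed in a metric space. Several of them may share a location. Client $j$ has demand $d_j\le1$, and facility $i$ has opening cost $f_i$ and capacity 1. A solution opens some facilities and sends each client to a single open facility, respecting the capacities. Its cost is the total opening cost plus, for each client, its demand times the distance it travels.

Deciding feasibility already contains bin packing, so the problem is studied through bicriteria guarantees. An $(\alpha,\beta)$-approximation returns a solution with all loads at most $\beta$ and cost at most $\alpha$ times that of the best solution with loads at most 1.

Shmoys, Tardos and Aardal [20] obtained the factors $(9,4)$, and Korupolu, Plaxton and Rajaraman [17] obtained $(O(1),2)$. Bateni and Hajiaghayi [2] reached violation $1+\epsilon$ by solving the problem on trees, which gives ratio $O(\log n)$ in general metrics. That ratio does not depend on $\epsilon$, and the running time stays quasi-polynomial for $\epsilon=1/\mathrm{polylog}\,n$.

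Behsaz, Salavatipour and Svitkina [4] gave $(9,3/2)$- and $(29.315,4/3)$-approximations, and a $(21,1)$-approximation when all demands exceed $1/3$. For the Euclidean plane they gave a quasi-polynomial time $(1+\epsilon,1+\epsilon)$-approximation. They also showed that, up to a constant factor in cost, violation $1+\epsilon$ reduces to the case where all demands exceed $\epsilon$.

These results avoid the logarithm by restricting the violation, the demands or the metric. We ask how much of it is needed without such restrictions.

### 1.1 Related Work

To our knowledge, the best published lower bound on the ratio at violation $1+\epsilon$, for algorithms allowed time $n^{\mathrm{poly}(1/\epsilon)}$, is the constant $1.463$ inherited from uncapacitated facility location [14]. Chen, Jansen and Zhang [6] proved that approximation schemes for makespan need time nearly exponential in $1/\epsilon$ under the Exponential Time Hypothesis (ETH) [15]. Their bound concerns finding a feasible packing. We allow enough time to find one and bound its cost.

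Our proofs borrow several ideas.

- Encoding admissible triples in the digits of item sizes follows the hardness proof for 3-Partition [13]. Our use of squared lengths is akin to Behrend's construction [3].
- Sampling the constraints of a game to reduce its degree and remove short cycles appears in Dinitz, Kortsarz and Raz [7]. Lee and Manurangsi [18] sample from a game whose soundness is far below the inverse degree, as we do.
- Peeling long paths of degree-two vertices is familiar from integrality gap constructions [1].
- Our dual solution is a Lipschitz selection from a family of convex sets. Trees play a central role in the work of Fefferman and Shvartsman [12] on such selections.

### 1.2 Our Results

Fix $0<\gamma\le1/12$. Call an instance *restricted* if its opening costs are zero and all its demands are within $\gamma$ of $1/3$. Constants may depend on $\gamma$, and logarithms are to base 2.

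**Theorem 1** *Let $\eta>0$ be a constant. Unless NP has bounded-error randomized quasi-polynomial time algorithms, the UCFLP has no quasi-polynomial time $(\log^{1/3-\eta}n,\ 1+\log^{-1/3}n)$-approximation, even on restricted instances.*

Under this assumption, the best quasi-polynomial time ratio at this violation is therefore $(\log n)^{\Theta(1)}$. For polynomially small violations we determine the ratio up to a constant factor.

**Theorem 2** *Let $0<\eta<1/3$ be a constant. The UCFLP has an $(O(\log n),1+n^{-\eta})$-approximation with running time $O(2^{n^{1-\eta}})$. Under ETH, there is a constant $c>0$ such that no $(c\log n,1+n^{-\eta})$-approximation has this running time, even on restricted instances.*

The upper bound is the algorithm of [2]. Taking $\eta$ small shows that, under ETH, no algorithm that receives $\epsilon$ as input and runs in time $n^{\mathrm{poly}(1/\epsilon)}$ is an $(o(\log n),1+\epsilon)$-approximation.

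Theorem 1 is the harder result. It follows from a reduction whose size we control as the gap grows.

**Theorem 3** *There is a constant $c>0$ with the following property. Given a 3CNF formula of size $s\ge2$ and a sufficiently large power of two $D$, a randomized algorithm with running time $s^{O(D^3\log^3D)}$ outputs a number $Z>0$ and a restricted instance with $n\ge s^{D^3\log^3D}$. With probability at least $0.9$:*

1. *if the formula is satisfiable, some solution with loads at most 1 costs at most $Z$;*
2. *otherwise, every solution with loads at most $1+c/(D\log D)$ costs at least $DZ/2240$.*

For constant $D$, this gives a lower bound of order $1/(\epsilon\log(1/\epsilon))$ on polynomial time algorithms at small fixed $\epsilon$, unless NP = RP. The difficulty is to let $D$ grow polylogarithmically in $n$. We start from 2-to-1 games with constant soundness and take a product in which each constraint changes only a few coordinates. A single constraint then loses little completeness, while a long path of constraints behaves like a parallel repetition.

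Section 2 describes the demands used in both reductions, and Section 3 proves Theorem 2. Section 4 constructs the product game, and Section 5 proves Theorems 3 and 1. Section 6 lists what remains open.

## 2 Keyed Instances

We work with a finite set of *families*, each with a positive integer *code*. Let $X=\lceil(10\max_g \mathrm{code}(g)+4)/\gamma\rceil$. There are two kinds of clients.

- An *ordinary client* $(g,\ell)$ has a family $g$ and a *level* $\ell\in\{0,2,3\}$. Its size is $X+5\,\mathrm{code}(g)+\ell$.
- A *key* $(w,r,c)$ names two families and a *cap* $c\in\{2,3,4\}$. Its size is $X-5\,\mathrm{code}(w)-5\,\mathrm{code}(r)-c$.

The demand of a client is its size divided by $3X$. All demands are within $\gamma$ of $1/3$ and lie strictly between $1/4$ and $1/2$. A triple $\{(w,r,c),(w,\ell),(r,\ell')\}$ fits in a facility exactly when $\ell+\ell'\le c$. We then call it *legal*.

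**Definition 1** An instance with zero opening costs is *keyed* if its clients can be partitioned into *initial triples* of the form $\{(w,r,c),(w,\ell),(r,\ell')\}$, one for each facility. The initial triples need not be legal.

**Lemma 1** *Consider a solution of a keyed instance with all loads below $1+1/(3X)$. Every facility receives one key $(w,r,c)$ and two ordinary clients $(g,\ell),(g',\ell')$, and these satisfy*
$$\mathrm{code}(g)+\mathrm{code}(g')=\mathrm{code}(w)+\mathrm{code}(r),\qquad \ell+\ell'\le c.$$

*Proof* Loads are multiples of $1/(3X)$, so they are at most 1. No facility receives four clients, hence each receives exactly three. Three ordinary clients do not fit, and there are as many keys as facilities. Thus each facility receives exactly one key.

Put $e=\mathrm{code}(g)+\mathrm{code}(g')-\mathrm{code}(w)-\mathrm{code}(r)$. The capacity constraint reads $5e+\ell+\ell'\le c$, and $c\le4$ gives $e\le0$. The initial triples show that the sum of $e$ over all facilities is zero. So $e=0$ everywhere. □

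## 3 Polynomially Small Violations

We first recall the algorithm of [2], in a form that displays its dependence on $\epsilon$.

**Lemma 2** *For $0<\epsilon\le1$, the UCFLP has an $(O(\log n),1+\epsilon)$-approximation with running time $n^{O(1/\epsilon^2)}$.*

*Proof* By Theorem 1 of [4], an $(\alpha,1+\epsilon)$-approximation for demands above $\epsilon$ gives an $(O(\alpha),1+\epsilon)$-approximation for all demands, with polynomial overhead. So assume that all demands exceed $\epsilon$, and round them down to multiples of $\epsilon^2/2$. This leaves $O(1/\epsilon^2)$ values. Undoing the rounding multiplies loads and costs by at most $1+\epsilon$.

On a tree, the least connection cost for given facility contents is determined by the net number of clients of each value that cross each edge. Dynamic programming over these vectors solves the rounded instance in time $n^{O(1/\epsilon^2)}$. By [5, 11], one can compute in polynomial time a distribution on polynomially many dominating trees with expected stretch $O(\log n)$. We try all of them. □

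For the lower bound, we give nearby gadgets different codes and reuse codes only at large distances. Replacing a client by another one with the same code then forces a long trip.

*Proof of Theorem 2* The upper bound is Lemma 2, since $2\eta<1-\eta$.

For the lower bound, we use the short PCPs of Dinur [8] followed by the degree reduction of [19]. In polynomial time, they map a 3CNF formula with $s$ clauses to one with $s\cdot\mathrm{polylog}\,s$ clauses and a bounded number of occurrences per variable. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses.

Duplicate every clause, give each occurrence its own variable, and link the copies of each variable by a cycle of implications. An inconsistent cycle contains a violated implication and affects only a bounded number of other clauses, so a constant gap remains. After negating some variables, we have a formula with $N=s\cdot\mathrm{polylog}\,s$ variables, each occurring twice positively and once negatively. Either it is satisfiable, or every assignment violates at least $\zeta N$ clauses, where $\zeta>0$ is an absolute constant.

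*The instance.* Let $R\ge1$ be an integer. The metric is the distance in the variable–clause incidence graph, truncated at $R$. This graph has maximum degree 3. We can therefore color it greedily with colors $1,\dots,\kappa$, where $\kappa=2\cdot4^R$, so that distinct vertices at graph distance less than $2R$ have different colors.

The families are the variables and the clauses. The code of a variable is its color, and the code of a clause is $2\kappa+1$ times its color. Thus $X=O(16^R)$.

At a clause $y$ we place one ordinary client of family $y$ for each of its literals. One of these has level 2, and the others have level 0. At a variable $x$ we place three facilities, the clients $(x,0),(x,2),(x,3)$, and a key $(y,x,c)$ for each clause $y$ containing $x$. The two positive occurrences have caps 2 and 4, and the negative occurrence has cap 3. The instance is keyed, and $n=12N$.

*Satisfiable formulas.* Put each key in its own facility at its variable. Each clause sends its level-2 client to the key of a true literal, and its other clients to its other keys. If $x$ is true, its keys with caps $2,4,3$ receive the clients of $x$ with levels $0,2,3$, respectively. If $x$ is false, they receive levels $2,3,0$. All triples are legal, and the cost is at most $3N/2$.

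*Unsatisfiable formulas.* Take a solution with loads below $1+1/(3X)$. Call a facility *short* if all its clients travel less than $R$, and *long* otherwise. By Lemma 1 and the choice of codes, a key $(y,x,c)$ is accompanied by a client of a variable colored like $x$ and a client of a clause colored like $y$. In a short facility, the coloring forces these to be $x$ and $y$ themselves.

Set $x$ to false if its negative key lies in a short facility whose clause client has level 2. Set it to true otherwise.

Suppose that $x$ is false and all its keys lie in short facilities. The key with cap 3 must hold $(x,0)$. The key with cap 2 then holds $(x,2)$, and the key with cap 4 holds $(x,3)$. Neither positive key has room for a clause client of level 2.

It follows that a clause is satisfied unless its level-2 client, or a key of one of its variables, lies in a long facility. Each long facility accounts for at most four clauses. Hence at least $\zeta N/4$ facilities are long, and the cost is at least $\zeta NR/16$.

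Choose the largest $R$ with $3X<n^{\eta}$. Then $R=\Theta(\eta\log n)$, and the gap between the two cases is $\Omega(\eta\log n)$. An algorithm that beats this gap in time $O(2^{n^{1-\eta}})$ would decide 3SAT in time $2^{o(s)}$. This contradicts ETH [15]. □

## 4 Sparse Products of 2-to-1 Games

With violation $1+1/\mathrm{polylog}\,n$, the coloring argument gives only $\Omega(\log\log n)$. To do better, we build a graph in which a satisfying assignment yields a nearly regular subgraph of large degree. For unsatisfiable formulas, every subgraph with few labels per vertex will consist almost entirely of trees and long paths.

### 4.1 The Construction

A *projection game* $\mathcal G$ consists of a bipartite multigraph $(V,E)$, a label set $\Sigma$, and a map $\rho_e:\Sigma\to\Sigma$ for every edge. A labeling satisfies $e$ if $\rho_e$ sends the label of its left end to that of its right end. The value $\mathrm{val}(\mathcal G)$ is the largest fraction of edges that a labeling satisfies. The game is *2-to-1* if every label has at most two preimages under each $\rho_e$. We use two published results.

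**Theorem 4** ([9, 16]) *For every $\delta>0$ there are a constant $q$ and a polynomial time reduction from 3SAT to 2-to-1 games with $|\Sigma|=q$. Satisfiable formulas give value at least $1-\delta$, and unsatisfiable formulas give value at most $\delta$.*

**Theorem 5** (Dinur and Steurer [10]) *If a projection game has value at most $\delta$, then its $r$-fold parallel repetition has value at most $(4\delta)^{r/4}$.*

Apply Theorem 4 with the absolute constant $\delta=2^{-3000}$. As usual, edge weights are replaced by parallel edges. We may assume that $|E|\ge s$ and that no vertex is isolated. Split the graph of each $\rho_e$ into two disjoint partial matchings $\rho_e^1,\rho_e^2$. Let $\mu$ be the distribution on $V$ proportional to degree.

Write $D=2^t$, and assume throughout that $D$ is sufficiently large. Set
$$K=D^6,\qquad \Delta=D^{15},\qquad \Lambda=\Delta^{2D^2},$$
$$T=150\,tD^3,\qquad k=t^2T,\qquad N=\Delta^{3T+1}.$$
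Note that $2^{T/D}=\Lambda^5\le\Delta^T$.

Let $\Omega$ contain $N\prod_j\deg(x_j)$ copies of each tuple $x\in V^k$. The tuple of a uniform element of $\Omega$ has law $\mu^k$. Put $U=\{0,1\}^D\times\Omega$ and $\nu=|U|$, and write $\theta(u)$ for the first component of $u\in U$.

A *sample* is an edge from $u$ to $v$, generated as follows.

1. Choose $u\in U$ and a *direction* $i\in[D]$ uniformly. Let $x$ be the tuple of $u$.
2. Choose a uniform set of $2t$ coordinates of $x$. For each chosen $j$, independently pick a uniform edge $e_j$ at $x_j$ and a uniform symbol $\sigma_j\in\{0,1,2\}$.
3. Obtain $x'$ from $x$ by *moving* each chosen coordinate with $\sigma_j\ne0$ to the other end of $e_j$.
4. Let $v$ consist of $\theta(u)$ with bit $i$ flipped and a uniform copy of $x'$.

The sample carries a partial matching between the labels $\Sigma^k$ of $u$ and those of $v$. This matching is $\rho_{e_j}^{\sigma_j}$, suitably oriented, on each moved coordinate, and the identity on all others. The sample is *void* if fewer than $t$ coordinates move. The law of a sample is invariant under reversal.

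Draw $Q=9^tDK\nu/2$ independent samples. The expected degree of a vertex is $\Delta_0=2Q/\nu\le D^{11}$. Simultaneously delete all samples that are void, have an end of degree more than $\Delta$, or lie on a cycle of length at most $3T$. Call the remaining undirected graph $\Gamma$.

The graph $\widehat\Gamma$ has the *nodes* $(u,a)\in U\times\Sigma^k$. For each edge $uv$ of $\Gamma$, it joins the pairs $(u,a),(v,a')$ matched by that edge. Because these pairs form a matching, a non-backtracking walk in $\widehat\Gamma$ projects to a non-backtracking walk in $\Gamma$. In particular, both graphs have girth more than $3T$ and maximum degree at most $\Delta$.

### 4.2 Games of Large Value

**Lemma 3** *Suppose that $\mathrm{val}(\mathcal G)\ge1-\delta$. With probability at least $0.9$, there are a labeling $\lambda:U\to\Sigma^k$ and a set $E'$ of edges of $\Gamma$ such that:*

- *every $uv\in E'$ matches $\lambda(u)$ with $\lambda(v)$;*
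- *every vertex meets at most $K$ edges of $E'$ in each direction;*
- $|E'|\ge DK\nu/2-K\nu/D$.

*Proof* Fix an optimal labeling of $\mathcal G$, and let $\lambda$ apply it coordinatewise. The *correct symbol* of $e\in E$ is 0 if $e$ is violated. Otherwise it is the index of the matching that contains the pair of labels of $e$.

Call a sample *good* if all its symbols are correct. A good sample matches $\lambda(u)$ with $\lambda(v)$. A sample is good with probability $9^{-t}$, whatever $u$, $i$ and the edges $e_j$ are. Given that it is good, each chosen coordinate crosses a random edge if that edge is satisfied, and stays otherwise. This preserves $\mu$, so both ends of a good sample are uniform in $U$.

The number $Y_{u,i}$ of good samples of direction $i$ at $u$ is therefore binomial with mean $K$. Discard $(Y_{u,i}-K)^+$ of them for each pair $(u,i)$. The number of good samples left is at least
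$$\frac12\sum_{u,i}Y_{u,i}-\sum_{u,i}(Y_{u,i}-K)^+=\frac{DK\nu}2-\frac12\sum_{u,i}|Y_{u,i}-K|,$$
and $\mathbb E|Y_{u,i}-K|\le\sqrt K=K/D^3$.

Next we bound the probability that a good sample is deleted from $\Gamma$.

- It is void with probability at most $4^t\delta^t\le D^{-3}$.
- By Markov's inequality, it has an end of degree more than $\Delta$ with probability at most $2\Delta_0/\Delta\le D^{-3}$.
- Each tuple has at least $N$ copies, so the expected number of paths of $j$ other samples between its ends is at most $\Delta_0^j/N$. Summing over $j<3T$, it lies on a short cycle with probability at most $D^{-3}$.

The expected number of good samples is $DK\nu/2$. Hence the two kinds of loss have total expectation at most $2K\nu/D^2$. Markov's inequality finishes the proof. □

### 4.3 Games of Small Value

A *random walk* starts at a uniform $u_0\in U$ and takes $T$ steps. Each step is a new sample conditioned to start at the current vertex. Given lists $L(u)\subseteq\Sigma^k$, a walk is *satisfied* if none of its steps is void and its matchings carry some label of $L(u_0)$ to a label of $L(u_T)$.

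**Lemma 4** *If $\mathrm{val}(\mathcal G)\le\delta$ and all lists have size at most $\Lambda$, then a random walk is satisfied with probability at most $\Lambda^2\Delta^{-10T}$.*

*Proof* The walk makes $2tT$ choices of coordinates. Given the past, each choice repeats an earlier one with probability at most $2tT/(k-2t)\le4/t$. So the probability of at least $tT/4$ repeats is at most $(2^{10}/t)^{tT/4}$.

Suppose that there are fewer repeats and no step is void. There are at least $tT$ moves, and fewer than $tT/2$ of them involve a coordinate chosen more than once. Thus there is a set $I$ of $r=tT/4$ coordinates that are chosen once, are moved, and all start on the same side of the bipartition.

Condition on the chosen coordinates, on which symbols are zero, and on the starting sides. These data allow us to fix $I$. Condition also on $\theta(u_0)$, on the directions, and on the history of all coordinates outside $I$. The edges crossed by the coordinates in $I$ are still independent and uniform in $E$.

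We now define a randomized strategy for the $r$-fold repetition of $\mathcal G$. One player completes its questions to the tuple of $u_0$, and the other to the tuple of $u_T$. Each chooses a uniform copy of its tuple and a uniform member of the resulting list, and answers with the coordinates in $I$. If the list is empty, the answer is arbitrary.

Whenever the walk is satisfied, the players win with probability at least $\Lambda^{-2}$. By Theorem 5, the walk is therefore satisfied with probability at most
$$(2^{10}/t)^{tT/4}+\Lambda^2(4\delta)^{tT/16}\le\Lambda^2\,2^{-150tT}=\Lambda^2\Delta^{-10T}.\qquad\square$$

**Definition 2** A subgraph $S$ of $\widehat\Gamma$ is *thin* if it has at most $\Lambda$ nodes above each vertex of $\Gamma$. It is *branching* if its minimum degree is at least 2 and every path on $D$ nodes contains a node whose degree in $S$ is at least 3.

**Lemma 5** *Suppose that $\mathrm{val}(\mathcal G)\le\delta$. With probability at least $0.9$, every thin branching subgraph of $\widehat\Gamma$ has at most $\nu/\Lambda$ nodes.*

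There are too many thin subgraphs for a direct union bound. Instead, we extract from such a subgraph many disjoint paths whose end labels can be recovered from very few nodes.

*Proof* Suppose that $S$ is thin and branching, with $m>\nu/\Lambda$ nodes. Put $M=\lceil m/\Lambda^2\rceil$. Since $\nu\ge\Lambda^3$, we have $\nu/\Lambda^3<M\le2m/\Lambda^2$.

*Anchors.* Every directed edge of $S$ has at least $2^{T/D}=\Lambda^5$ non-backtracking continuations by $T$ further edges. By the girth bound, they end at distinct nodes.

Select each node independently with probability $1/(2\Lambda^4)$. For every directed edge none of whose continuations ends at a selected node, select one such end as well. The expected number of selected nodes is at most
$$m/(2\Lambda^4)+\Delta m\,e^{-\Lambda/2}\le m/\Lambda^4.$$
So there is a set $H$ of at most $M/\Lambda^2$ *anchors* such that every directed edge has a continuation ending in $H$. Fix one such continuation for each directed edge.

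*Disjoint paths.* Take $2M$ independent non-backtracking random walks of $T$ edges in $S$, each starting with a uniform directed edge. Call them the *middles*. The uniform distribution on directed edges is stationary, so every edge of a middle is uniform. Extend each middle at both ends to anchors, using the fixed continuations. By the girth bound, each extended walk projects to a simple path of length $3T$ in $\Gamma$.

The graph $S$ has at least $m$ edges, and at most $\Lambda$ of them lie above any one edge of $\Gamma$. A given middle thus uses a given edge of $\Gamma$ with probability at most $T\Lambda/m$.

Count the ordered pairs of different walks in which the middle of the first shares an edge of $\Gamma$ with any part of the second. Their expected number is at most $(2M)^2\cdot3T^2\Lambda/m\le M$. Fix an outcome with at most $M$ such pairs, and remove one walk from each pair. We can keep $M$ walks whose middles are edge-disjoint in $\Gamma$ and whose extensions avoid all these middles in $\Gamma$.

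*Descriptions.* A *description of order $M$* consists of:

- (a) a set of $M$ sequences, each listing $T$ sample indices with orientations, with all $MT$ indices distinct;
- (b) a set $H\subseteq U\times\Sigma^k$ of size at most $M/\Lambda^2$;
- (c) a set of at most $2M$ elements of $H\times[\Delta]^T$.

Call the samples in (a) *fresh*. We decode an element of (c) by starting at its anchor and reading its word. The letter $j$ means that we cross the $j$th non-fresh sample at the current vertex, in order of index, and carry the label through its matching. The final label is added to the list of the final vertex.

The description *succeeds* if decoding is possible, the decoded lists have size at most $\Lambda$, and every sequence in (a) is a walk satisfied by these lists. The paths found above give a successful description of order $M>\nu/\Lambda^3$. It remains to show that such a description is unlikely to exist.

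*The union bound.* Fix a description and reveal its non-fresh samples. This determines the decoded lists. The samples of one sequence form a walk with probability $\nu^{-(T-1)}$, and conditioned on this they form a random walk. Different sequences are independent. By Lemma 4, the description succeeds with probability at most
$$\left(\nu^{1-T}\Lambda^2\Delta^{-10T}\right)^M.$$

The numbers of choices for (a), (b) and (c) are at most, respectively,
$$\frac{(2Q)^{TM}}{M!}\le\left(e\Lambda^3\Delta^T\nu^{T-1}\right)^M,$$
$$\left(e\Lambda^5q^k\right)^{M/\Lambda^2}\le2^M,$$
$$\left(e\Delta^T/2\right)^{2M}\le\left(2\Delta^{2T}\right)^M.$$
Here we used $M>\nu/\Lambda^3$, and the fact that a set of size $a$ has at most $(ea/b)^b$ subsets of size at most $b\le a$.

Hence some description of order $M$ succeeds with probability at most $(4e\Lambda^5\Delta^{-7T})^M\le\Delta^{-5TM}$. The sum of these bounds over all $M\ge1$ is less than $0.1$. □

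## 5 Inverse Polylogarithmic Violations

We now turn $\widehat\Gamma$ into a keyed instance. Each vertex $u$ will have some overfull facilities, which can be repaired at any node $(u,a)$. A repair produces one *job* for each bit of $\theta(u)$, and this job can be absorbed where that bit has the opposite value.

In the subgraph of Lemma 3, almost every job travels along a single edge. On trees and long paths, we will show that jobs must travel distance $\Omega(D)$ on average.

### 5.1 Converters

The *job types* are:

- $W_h$, for $0\le h\le t$;
- $J_{i,b,h}$, for $i\in[D]$, $b\in\{0,1\}$ and $0\le h\le t$;
- $A_1,\dots,A_{D-1}$ and $B_2,\dots,B_D$.

A *converter* can be fired once. It either splits a job, $w\to w'+w''$, or merges two jobs, $w'+w''\to w$. In both cases we call $r=(w;w',w'')$ its *relation*.

The *kit* of $\theta\in\{0,1\}^D$ consists of the following converters. Here $A_0$ stands for $W_0$, $A_D$ stands for $B_D$, and $B_1$ stands for $J_{1,\theta_1,0}$.

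| Converter | Range | Copies |
|---|---|---|
| $W_{h+1}\to W_h+W_h$ | $0\le h<t$ | $2^{t-h-1}$ |
| $J_{i,1-\theta_i,h+1}\to J_{i,1-\theta_i,h}+J_{i,1-\theta_i,h}$ | $i\in[D],\ 0\le h<t$ | $2^{t-h-1}$ |
| $J_{i,\theta_i,h}+J_{i,\theta_i,h}\to J_{i,\theta_i,h+1}$ | $i\in[D],\ 0\le h<t$ | $2^{t-h-1}$ |
| $A_{i-1}+J_{i,1-\theta_i,0}\to A_i$ | $1\le i\le D$ | $D$ |
| $B_i\to B_{i-1}+J_{i,\theta_i,0}$ | $2\le i\le D$ | $D$ |

When a whole kit is fired, all intermediate jobs cancel. The net effect is
$$W_t+\sum_{i=1}^DJ_{i,1-\theta_i,t}\ \longrightarrow\ \sum_{i=1}^DJ_{i,\theta_i,t}.\tag{1}$$

The families of our instance are the job types and the relations that occur in some kit. A converter with relation $r=(w;w',w'')$ consists of three facilities and nine clients. It has the following two states, in which all triples are legal.

| Key | State holding $w',w''$ | State holding $w$ |
|---|---|---|
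| $(w',r,2)$ | $(w',2),\ (r,0)$ | $(w',0),\ (r,2)$ |
| $(w'',r,4)$ | $(w'',2),\ (r,2)$ | $(w'',0),\ (r,3)$ |
| $(w,r,3)$ | $(w,0),\ (r,3)$ | $(w,2),\ (r,0)$ |

The initial triples of a converter are those of the state holding its outputs. Firing it means switching to the other state.

Both states use the same keys and the same clients of family $r$. Passing a job $w$ from a producer to a consumer therefore amounts to exchanging a client $(w,2)$ for a client $(w,0)$. Since demands are below $1/2$, this costs at most the distance between the two.

To define the codes, we place the families in cells of $\mathbb Z^2$. Put $W_h$ in $(0,h)$, put $J_{i,b,h}$ in $(i,h)$, and put $A_i$ and $B_i$ in $(i,0)$. A relation $(w;w',w'')$ goes in the cell of $w$. Each cell has at most ten families, and the two families of any key lie in equal or adjacent cells.

Give the families in cell $(i,h)$ distinct colors, taken from $\{0,\dots,9\}$ if $i+h$ is even and from $\{10,\dots,19\}$ otherwise. For a family $g$ in this cell, set
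$$\mathrm{code}(g)=3^{\mathrm{color}(g)}+3^{20}\big(h+(2t+1)i\big).$$
Then $X=O(D\log D)$.

**Lemma 6** *In a keyed instance with these codes and keys, a solution with loads below $1+1/(3X)$ gives every facility a legal triple.*

*Proof* The sum of two codes determines the multiset of the two colors and the sum of the two cells. Consider a facility whose ordinary clients have cells $a,b$ and whose key names families in cells $a',b'$. By Lemma 1, $a+b=a'+b'$.

Thus $a-b\equiv a'-b'\pmod 2$, and $a'-b'$ is zero or a unit vector. It follows that $\|a-b\|_2^2\ge\|a'-b'\|_2^2$, with equality only if $\{a,b\}=\{a',b'\}$.

Now $\|a-b\|_2^2=2\|a\|_2^2+2\|b\|_2^2-\|a'+b'\|_2^2$. The sum of this quantity over all facilities is the same as for the initial triples, where equality holds throughout. So equality holds at every facility. The colors then identify the two families as those named by the key, and Lemma 1 bounds their levels. □

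### 5.2 The Instance

Give the edges of $\widehat\Gamma$ length 1. For each $u\in U$, add a *source* $s_u$, joined to every node $(u,a)$ by an edge of length $D$. Add a *center*, joined to every source by an edge of length $D^2$. We use the shortest path metric of this graph. Its diameter is at most $4D^2$.

At every node $(u,a)$ we place $K$ kits of $\theta(u)$. At every source we place $K$ facilities, each with the initial triple
$$(W_t,r^*,3),\quad(W_t,2),\quad(r^*,3),\qquad\text{where }r^*=(W_t;W_{t-1},W_{t-1}).\tag{2}$$
This triple is overfull. It becomes legal after it passes on one job $W_t$. The instance is keyed, and we set $Z=10DK\nu$.

**Lemma 7** *If the conclusion of Lemma 3 holds, there is a solution with loads at most 1 and cost at most $Z$.*

*Proof* For every $u$, fire the $K$ kits at $(u,\lambda(u))$ and pass them the $K$ jobs $W_t$ of $s_u$. This costs at most $DK\nu$ in total.

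An edge of $E'$ in direction $i$ joins vertices with opposite $i$th bits. By (1), each end produces the job $J_{i,b,t}$ that the other end consumes. Send one such job each way. The degree bound on $E'$ makes this possible, and the cost is at most $2|E'|\le DK\nu$.

At most $2K\nu/D$ jobs remain. For every type, the remaining supply equals the remaining need, because each bit equals 1 on exactly half of $U$. Matching them arbitrarily costs at most $(2K\nu/D)\cdot4D^2=8DK\nu$. □

### 5.3 Prices

We bound the cost from below by giving the clients prices that change slowly with location. Nonnegative prices $p$ on job types induce prices $\pi$ on clients as follows. For a job type $w$, set $\pi(w,0)=0$ and $\pi(w,2)=p(w)$. For a relation $r=(w;w',w'')$, set
$$\pi(r,0)=0,\qquad\pi(r,2)=p(w'),\qquad\pi(r,3)=p(w')+p(w'').$$
The keys of $r$ with caps 2, 4 and 3 get the respective prices
$$-p(w'),\qquad-p(w')-p(w''),\qquad-\max\{p(w),\,p(w')+p(w'')\}.$$

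**Lemma 8** *Every legal triple has price at most 0. If the outputs of a converter have total price at least that of its inputs, then its nine clients have total price 0.*

*Proof* Prices are nondecreasing in the level. Write a pair of levels with the job type first. The maximal legal pairs are $(2,0),(0,2)$ for cap 2, $(2,2),(0,3)$ for cap 4, and $(2,0),(0,3)$ for cap 3. In each case the price of the key is minus the larger of the prices of the two pairs. This proves the first claim.

In either state of a converter, the first two triples have price 0. The third has the price of the jobs held minus $\max\{p(w),p(w')+p(w'')\}$. Initially the jobs held are the outputs, which proves the second claim. □

**Lemma 9** *If the conclusion of Lemma 5 holds, every solution with loads below $1+1/(3X)$ costs at least $D^2K\nu/224$.*

*Proof* We may assume that the cost is at most $D^2K\nu$. Route each client along a shortest path, and call the edges of these paths *used*. The paths have total length at most $4D^2K\nu$, so at most $8D^2K\nu$ nodes of $\widehat\Gamma$ meet a used edge.

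Call $u\in U$ *heavy* if more than $\Lambda$ of these nodes lie above it. Let $S$ be the subgraph of $\widehat\Gamma$ induced by the nodes that meet a used edge and lie above non-heavy vertices. Then $S$ is thin.

*Peeling.* Repeatedly delete from $S$ a node of current degree at most 1, or a path of $D$ nodes that all have current degree 2. The remainder $S^*$ is empty or branching, so it has at most $\nu/\Lambda$ nodes.

Call a vertex *bad* if it is heavy or lies below a node of $S^*$. There are at most $9D^8\nu/\Lambda$ bad vertices. Define
$$\chi(u)=\min\{1,\ \mathrm{dist}_\Gamma(u,\text{bad vertices})/D^2\}.$$
A ball of radius less than $D^2$ in $\Gamma$ has at most $\Delta^{D^2}=\sqrt\Lambda$ vertices. Hence $\chi(u)=1$ for at least $\nu/2$ vertices.

*Slowly changing vectors.* For a node or source $x$ belonging to $u$, write $\theta(x)=\theta(u)$. We choose vectors $\xi(x)\in[0,1]^D$ such that
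$$\|\xi(x)-\theta(x)\|_1\le D/4\tag{3}$$
for all nodes and sources, and
$$\|\xi(x)-\xi(y)\|_\infty\le5/D\tag{4}$$
for every edge $xy$ of $S$ that is not in $S^*$.

Set $\xi=\theta$ on the sources, on $S^*$, and on the nodes outside $S$. Then restore the deleted nodes in reverse order, using the following operation. If $\xi$ satisfies (3) at a node adjacent to $y$, its *update* at $y$ is
$$\xi'=\xi+\tfrac4D\,(\theta(y)-\xi).$$
We have $\|\xi'-\xi\|_\infty\le4/D$. Adjacent nodes differ in one bit of $\theta$, so
$$\|\xi'-\theta(y)\|_1\le(1-4/D)(D/4+1)\le D/4.$$

A restored isolated node gets $\xi=\theta$. A restored leaf gets the update of its neighbor's vector.

Finally, consider a restored path $x_1,\dots,x_D$ with outer neighbors $x_0$ and $x_{D+1}$. Successive updates starting from $x_0$ give vectors $\xi_j'$ at the nodes $x_j$. Successive updates starting from $x_{D+1}$ give vectors $\xi_j''$. Put
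$$\xi(x_j)=\Big(1-\frac j{D+1}\Big)\xi_j'+\frac j{D+1}\,\xi_j''.$$
This agrees with the existing vectors at both ends and satisfies (3) by convexity. Consecutive vectors differ by at most $4/D+1/(D+1)$ in each coordinate, which gives (4).

*The prices.* At a node or source with vectors $\xi,\theta$, define
$$p^0(W_h)=2^hD/2,\qquad p^0(J_{i,b,h})=2^h\big(1-|\xi_i-b|\big),$$
$$p^0(A_i)=D/2+\sum_{j\le i}|\xi_j-\theta_j|\qquad(1\le i<D),$$
$$p^0(B_i)=\sum_{j\le i}\big(1-|\xi_j-\theta_j|\big)\qquad(2\le i\le D).$$
All these values lie in $[0,D^2/2]$. Those of types other than the $W_h$ lie in $[0,D]$. Use the prices $p=\chi(u)p^0$ at the nodes and the source of $u$, and $p=0$ at the center.

In the kit of $\theta$, inputs and outputs have equal prices, except possibly for $A_{D-1}+J_{D,1-\theta_D,0}\to B_D$. For this converter, (3) gives
$$p^0(\text{inputs})=D/2+\|\xi-\theta\|_1\le3D/4\le D-\|\xi-\theta\|_1=p^0(B_D).$$
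By Lemma 8, the clients of every converter have total price 0 at their own location. A triple (2) at $s_u$ has price $\chi(u)D^2/2$. Thus the total price of all clients at their origins is at least $D^2K\nu/4$. By Lemmas 6 and 8, their total price at their destinations is at most 0.

*Prices along used edges.* Along a used edge, each job price changes by at most 7 times the length of the edge. There are four cases.

- The edge has length 1 and an end above a bad vertex. Then $\chi\le D^{-2}$ at both ends, so all prices there lie in $[0,1/2]$.
- The edge has length 1 and no such end. Then it lies in $S$ but not in $S^*$. By (4), and since one bit of $\theta$ changes, $p^0$ changes by at most 6. The change in $\chi$ contributes at most $1/2$.
- The edge joins $s_u$ to $(u,a)$ and has length $D$. The prices of the $W_h$ agree at its ends, and all other prices lie in $[0,D]$.
- The edge meets the center and has length $D^2$. All prices lie in $[0,D^2/2]$.

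Consequently, the price of a client changes by at most 14 times the distance it travels. The total distance traveled is therefore at least $D^2K\nu/56$. Every demand exceeds $1/4$, and the lemma follows. □

### 5.4 Wrap-up

*Proof of Theorem 3* Lemmas 3 and 7 handle satisfiable formulas. Lemmas 5 and 9 handle unsatisfiable ones, since $D^2K\nu/224=DZ/2240$ and $X=O(D\log D)$.

We have $\nu=2^DN(2|E|)^k$, where $k=150D^3\log^3D$, $N=2^{O(k)}$ and $s\le|E|\le s^{O(1)}$. Moreover, $\nu\le n\le\mathrm{poly}(D)\,\nu q^k$, and $q$ is an absolute constant. The construction takes time polynomial in $n$. This gives the stated bounds on size and running time. □

*Proof of Theorem 1* We may assume that $\eta<1/3$. Given a formula of large size $s$, apply Theorem 3 with the least power of two $D\ge(\log s)^{1/\eta}$. The reduction runs in quasi-polynomial time, and
$$D^3\log^3D\cdot\log s\ \le\ \log n\ =\ O\big(D^{3+\eta}\log^3D\big).$$
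The lower bound gives $\log^{-1/3}n=o(1/(D\log D))$. The upper bound gives $\log^{1/3-\eta}n=o(D)$.

Hence a $(\log^{1/3-\eta}n,\,1+\log^{-1/3}n)$-approximation distinguishes the two cases of Theorem 3. If its running time is quasi-polynomial in $n$, then it is also quasi-polynomial in $s$. □

## 6 Discussion

Under the stated complexity assumptions, a polylogarithmic loss in cost is necessary at violation $1+\log^{-1/3}n$, and the logarithmic loss of [2] is optimal at polynomially small violations. Both statements hold with zero opening costs and demands near $1/3$. By contrast, demands strictly above $1/3$ allow a constant ratio with no violation [4].

Theorem 1 is not tight: the correct exponent of $\log n$ lies between $1/3$ and 1. Our proof loses in two places. The cutoff $\chi$ needs radius $D^2$, which forces $\log\Lambda$ to be about $D^2$. Reaching an anchor in Lemma 5 then takes about $D\log\Lambda$ steps. Improving either step would raise the exponent. We also do not know how to derandomize Theorem 3.

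Our bounds do not exclude the $(f(\epsilon),1+\epsilon)$-approximation for constant $\epsilon$ suggested in [4]. Finally, the metrics we construct are not Euclidean. It would be interesting to know whether the ratio must also grow with $n$ in Euclidean spaces of unbounded dimension.
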